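\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries A Multi-Gradient Algorithm for Byzantine Multi-Agent Optimization in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If up to $b$ of $M$ clients are Byzantine and the local losses are unrelated, no protocol can minimize the average honest loss. Su and Vaidya proposed to minimize instead a convex combination of the honest losses in which as many clients as possible have substantial weight. They solved this problem for a scalar variable and left the vector case open. We solve it in $\R^d$ by treating it as a family of multiobjective problems. The problem is solvable if and only if $M>(d+1)b$. In that case, if $H$ is the honest set, one can guarantee $k=|H|-db$ weights of size at least $1/((d+1)k)$, with no weight above $1/k$, and one cannot guarantee $k+1$ positive weights. For nonconvex losses, the same statements hold for stationary points. We give a one-round variance-reduced algorithm that reaches accuracy $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-\max\{d,2\}})$ stochastic gradients per client. We also show that deterministic protocols can require $\epsilon^{-\Omega(d)}$ exact gradients, even for smooth convex losses.
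\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C29, 90C15, 68W15, 68Q17.

\section{Introduction}

In federated optimization, $M$ clients with losses $f_1,\dots,f_M$ on $\R^d$ must choose a common model. Up to $b$ of them may be \emph{Byzantine}, meaning that they send arbitrary messages. The natural target is the average loss over the unknown honest set $H$, but it can be minimized exactly only under a redundancy condition on the losses \cite{GV}. Much of the literature therefore bounds the dissimilarity of the honest gradients and accepts an error that grows with this bound \cite{Allouah,Gaucher,Ruan}.

Su and Vaidya \cite{SV15,SV16,SV21} took a route that needs no similarity between clients. They require the output to minimize $\sum_{i\in H}\lambda_if_i$ exactly, for some probability vector $\lambda$ with at least $\gamma$ entries of size at least $\beta$. Faulty clients may then influence the compromise between the honest ones, but the output stays weakly Pareto optimal for $H$ and takes $\gamma$ honest losses into account. For $d=1$, Su and Vaidya proved that the largest possible $\gamma$ is $|H|-b$, and attained it with $\beta=1/(2(|H|-b))$. Their methods sort and trim scalar derivatives, and the case $d\ge2$ was left open. Later methods for vector variables assume redundancy \cite{GV} or guarantee convergence to a bounded region around the honest minimizer \cite{KXS}. To the best of our knowledge, the optimal $\gamma$ has not been determined for any $d\ge2$.

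Two older results give a qualitative answer in special cases. Byzantine vector consensus \cite{VG,MH} finds a point in the convex hull of the honest inputs, which corresponds to $f_i(x)=\frac12\|x-a_i\|^2$ and $\gamma=1$. In voting theory, Greenberg \cite{Greenberg} showed that, for convex preferences on a compact convex set of dimension $d$, some alternative is unbeaten by every majority larger than $dM/(d+1)$; see also \cite{Schofield}. In our language this again gives $\gamma=1$. Both results rest on the fact that $d+1$ large coalitions have a common member. We use a quantitative form of the same count.

Our approach resembles the federated multiobjective algorithm of Zhao, You, Dao and Peng \cite{ZYDP}. There, clients build a recursive variance-reduced gradient estimate for each objective. The server chooses the Pareto weights only afterwards, from the minimum-norm problem of multi-gradient descent \cite{FS,Desideri}. Descent for each objective follows from one inequality, which holds however the weights vary. This order of operations suits the Byzantine problem, because the correct weights depend on the unknown set $H$ and cannot be fixed in advance. From one collection of estimates, we solve a separate minimum-norm problem for every candidate $H$, taking as objectives the averages of $|H|-db$ of its losses. Any $d+1$ of these problems share an averaged objective. The common descent inequality then shows that their directions cannot cancel, so a zero of the sum of the directions is a zero of each. Box constraints on multi-gradient weights were used earlier in \cite{Hu}, and the polytopes that arise are the zonoid trimmed regions of \cite{KM}.

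This gives the optimal value $\gamma=|H|-db$, with $\beta=1/((d+1)\gamma)$. For $d=1$ these are exactly the parameters of \cite{SV16}. Our weights also obey the upper bound $1/\gamma$, which is optimal for every symmetric convex measure of imbalance. The guarantee has two costs. It needs $M>(d+1)b$, and the number of gradient evaluations is exponential in $d$. We prove that the first cost is unavoidable, and that the second is unavoidable for deterministic protocols.

\section{Preliminaries}

Let $1\le b<M$ and $[M]:=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean. The clients communicate synchronously with a trusted server; Corollary~\ref{cor:p2p} removes the server. The honest set is an unknown member of
\[
\cH:=\{H\subseteq[M]:|H|\ge M-b\}.
\]
We call the members of $\cH$ \emph{coalitions}. Faulty clients may collude and may know all honest data and messages.

\begin{definition}[Pareto stationarity]
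Let $\epsilon\ge0$. An \emph{$\epsilon$-certificate} of $x$ for $H$ is a probability vector $(\lambda_i)_{i\in H}$ such that $\|\sum_{i\in H}\lambda_i\nabla f_i(x)\|\le\epsilon$. If one exists, then $x$ is \emph{$\epsilon$-Pareto stationary for $H$}.
\end{definition}

\begin{definition}[$(\beta,\gamma)$-solution]
A point is a \emph{$(\beta,\gamma)$-solution for $H$ with accuracy $\epsilon$} if it has an $\epsilon$-certificate with at least $\gamma$ entries greater than or equal to $\beta$.
\end{definition}

For convex losses, $\lambda$ is a $0$-certificate of $x$ exactly when $x$ minimizes $\sum_{i\in H}\lambda_if_i$. The case $\epsilon=0$ is therefore the problem of Su and Vaidya. When $M>(d+1)b$, we set
\[
k_H:=|H|-db\ge1,\qquad
\cC_H:=\Big\{\lambda\in\R^H:\ 0\le\lambda_i\le\frac1{k_H},\ \sum_{i\in H}\lambda_i=1\Big\}.
\]
The vertices of $\cC_H$ are the uniform distributions on the $k_H$-element subsets of $H$. For $z=(z_1,\dots,z_M)\in(\R^d)^M$, the \emph{multi-gradient direction of $H$} is
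\begin{equation}\label{eq:g}
g_H(z):=\text{the element of least norm in }\Big\{\sum_{i\in H}\lambda_iz_i:\lambda\in\cC_H\Big\}.
\end{equation}

\begin{assumption}\label{A1}
Each honest loss $f_i$ is continuously differentiable, and there is $R>0$ such that $\ip{\nabla f_i(x)}{x}\ge0$ whenever $\|x\|_\infty\ge R$.
\end{assumption}

This covers the class considered by Su and Vaidya, namely continuously differentiable convex functions with a nonempty compact set of minimizers. Such functions are coercive, and $\ip{\nabla f_i(x)}{x}\ge f_i(x)-f_i(0)$. We write $X:=[-R,R]^d$. The next assumption is needed only for the stochastic algorithm.

\begin{assumption}\label{A2}
Each honest client can draw independent samples $\xi\sim\mathcal D_i$ and evaluate $\nabla F_i(\cdot\,;\xi)$. This map is $L$-Lipschitz for every $\xi$, and for all $x$,
\[
\mathbb E[\nabla F_i(x;\xi)]=\nabla f_i(x),\qquad
\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2.
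\]
The constants $L$, $\sigma$ and $R$ are known.
\end{assumption}

Neither assumption relates the losses of different clients.

\section{CMG-VR algorithm}

Algorithm~\ref{alg} is a coalition-wise multi-gradient method with variance reduction (CMG-VR). It uses the nested grids
\[
X_{-1}:=\{0\},\qquad X_j:=X\cap(2^{-j}R\,\mathbb Z^d),\qquad h_j:=2^{-j}\sqrt d\,R\qquad(j\ge0).
\]
For $x\in X_j\setminus X_{j-1}$, let $\pi(x)$ be a nearest point of $X_{j-1}$. Then $\|x-\pi(x)\|\le h_j$.

\begin{algorithm}[ht]
\caption{CMG-VR}\label{alg}
\KwIn{tolerance $\eta>0$, depth $J$, batch sizes $B,B_0,\dots,B_J$}
\For{each client $i$ in parallel}{
Let $z_i(0)$ be a median-of-means estimate of $\nabla f_i(0)$ from $B$ samples\;
\For{$j=0,\dots,J$ and $x\in X_j\setminus X_{j-1}$}{
Draw fresh samples $\xi^1,\dots,\xi^{B_j}$\;
$z_i(x)=z_i(\pi(x))+\frac1{B_j}\sum_{l=1}^{B_j}\big(\nabla F_i(x;\xi^l)-\nabla F_i(\pi(x);\xi^l)\big)$\;
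}
Send the table $(z_i(x))_{x\in X_J}$ to the server\;
}
The server replaces by zero each table that is missing or violates \eqref{eq:test1} or \eqref{eq:test2}\;
For $x\in X_J$, it computes $\Gamma(x)=\max_{H\in\cH}\|g_H(z_1(x),\dots,z_M(x))\|$\;
\KwOut{the lexicographically first minimizer $\hat x$ of $\Gamma$ on $X_J$}
\end{algorithm}

The two tests applied by the server are
\begin{align}
\|z_i(x)-z_i(y)\|&\le L\|x-y\|+2\eta&&\text{for all }x,y\in X_J,\label{eq:test1}\\
\ip{z_i(x)}{x}&\ge-\eta\|x\|&&\text{for all }x\in X_J\cap\partial X.\label{eq:test2}
\end{align}
The zero table passes both. A table that passes need not come from the gradient of any function.

\begin{remark}
The client recursion is the estimator of \cite{ZYDP,STORM} with momentum parameter zero, which is the SARAH form \cite{SARAH}. We run it along a tree of grid points, as in multilevel Monte Carlo \cite{Heinrich}. Each $g_H$ is found by a convex quadratic program. We count gradient evaluations and messages, and make no attempt to minimize the server's arithmetic.
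\end{remark}

\section{Convergence analysis}

Throughout this section, $M>(d+1)b$. We first prove four lemmas on the directions \eqref{eq:g}. Part (i) of the first is the common descent inequality used in the proof of \cite[Lemma 4.1]{ZYDP}.

\begin{lemma}\label{L1}
Let $H\in\cH$ and $z,z'\in(\R^d)^M$.
\begin{enumerate}
\item For every $\lambda\in\cC_H$, we have $\ip{\sum_{i\in H}\lambda_iz_i}{g_H(z)}\ge\|g_H(z)\|^2$.
\item We have $\big|\|g_H(z)\|-\|g_H(z')\|\big|\le\max_{i\in H}\|z_i-z_i'\|$.
\item The map $g_H$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the optimality condition for the projection of the origin onto a closed convex set. For (ii), apply optimal weights for $z$ to $z'$, and conversely. For (iii), let $z^\nu\to z$. The sequence $g_H(z^\nu)$ is bounded. Since $\cC_H$ is compact, each of its cluster points lies in the set in \eqref{eq:g}. By (ii), each has norm $\|g_H(z)\|$. The element of least norm is unique, so $g_H(z^\nu)\to g_H(z)$.
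\end{proof}

\begin{lemma}[No cancellation]\label{L2}
If $\sum_{H\in\cH}g_H(z)=0$, then $g_H(z)=0$ for every $H\in\cH$.
\end{lemma}

\begin{proof}
Otherwise, the origin lies in the convex hull of the nonzero vectors $g_H(z)$. By Carath\'eodory's theorem, there are coalitions $H_0,\dots,H_d$, possibly repeated, and a probability vector $(t_0,\dots,t_d)$ such that
\[
\sum_{j=0}^dt_j\,g_{H_j}(z)=0,\qquad g_{H_j}(z)\ne0\ \text{ for all }j.
\]
Let $I:=H_0\cap\dots\cap H_d$. Each coalition omits at most $b$ clients, so
\[
|I|\ge|H_j|-db=k_{H_j}\ge1\qquad\text{for every }j.
\]
Hence the uniform distribution on $I$, extended by zero, belongs to every $\cC_{H_j}$. Put $\bar z:=|I|^{-1}\sum_{i\in I}z_i$. Lemma~\ref{L1}(i) gives
\[
0=\sum_{j=0}^dt_j\ip{\bar z}{g_{H_j}(z)}\ge\sum_{j=0}^dt_j\|g_{H_j}(z)\|^2>0,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{L3}
Let $v_1,\dots,v_M:X\to\R^d$ be continuous, with $\ip{v_i(x)}{x}\ge0$ for all $i$ and all $x\in\partial X$. Then there is $x^*\in X$ such that $g_H(v_1(x^*),\dots,v_M(x^*))=0$ for every $H\in\cH$.
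\end{lemma}

\begin{proof}
The field $V(x):=\sum_{H\in\cH}g_H(v_1(x),\dots,v_M(x))$ is continuous by Lemma~\ref{L1}(iii). It is a nonnegative combination of the vectors $v_i(x)$, so $\ip{V(x)}{x}\ge0$ on $\partial X$. Let $\varrho(y):=y/\max\{1,\|y\|_\infty/R\}$. By Brouwer's theorem, some $x^*\in X$ satisfies $x^*=\varrho(x^*-V(x^*))$.

If $x^*-V(x^*)\notin X$, then $x^*\in\partial X$ and $x^*-V(x^*)=cx^*$ with $c>1$. This gives $\ip{V(x^*)}{x^*}=(1-c)\|x^*\|^2<0$, which is impossible. Thus $V(x^*)=0$, and Lemma~\ref{L2} applies.
\end{proof}

\begin{lemma}\label{L4}
Let $H\in\cH$, $z\in(\R^d)^M$ and $\lambda\in\cC_H$. There is $\lambda'\in\cC_H$ with $\sum_{i\in H}\lambda_i'z_i=\sum_{i\in H}\lambda_iz_i$ that has at least $k_H$ entries greater than or equal to $1/((d+1)k_H)$.
\end{lemma}

\begin{proof}
Write $k=k_H$. The vectors of $\cC_H$ with the required weighted sum form a nonempty polytope, cut out of the box $[0,1/k]^H$ by $d+1$ linear equations. Let $\lambda'$ be a vertex of it. Then $q\le d+1$ of its entries lie strictly between $0$ and $1/k$. Let $a$ be the number of entries equal to $1/k$. If $q=0$, then $a=k$ and we are done.

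Otherwise, write the $q$ intermediate entries as $t_1/k\ge\dots\ge t_q/k$. The sum $j:=t_1+\dots+t_q=k-a$ is an integer with $1\le j<q$. Since $t_1+\dots+t_{j-1}\le j-1$, we have
\[
(d+1)t_j\ge t_j+\dots+t_q\ge1.
\]
So at least $a+j=k$ entries are greater than or equal to $1/((d+1)k)$.
\end{proof}

We now solve the exact problem. As in \cite{SV15}, clients may here transmit their loss functions.

\begin{theorem}\label{T1}
Suppose that Assumption~\ref{A1} holds and $M>(d+1)b$. There is a deterministic one-round protocol with the following property. For every honest set $H$ and every behavior of the faulty clients, its output has a $0$-certificate $\lambda$ for $H$ such that
\begin{equation}\label{eq:weights}
\max_{i\in H}\lambda_i\le\frac1{|H|-db},\qquad
\Big|\Big\{i\in H:\lambda_i\ge\frac1{(d+1)(|H|-db)}\Big\}\Big|\ge|H|-db.
\end{equation}
If the honest losses are convex, then the output minimizes $\sum_{i\in H}\lambda_if_i$.
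\end{theorem}

\begin{proof}
Each client sends its loss. The server replaces by the zero function every report that is missing or violates Assumption~\ref{A1}. It takes the least positive integer $R$ that is valid for all the resulting functions, and lets $v_i$ be their gradients. By Lemmas~\ref{L1} and~\ref{L3}, the points of $X$ at which every $g_H$ vanishes form a nonempty compact set. The server outputs its lexicographically first point. For the true honest set $H$, we have $v_i=\nabla f_i$ for all $i\in H$. The output therefore has a $0$-certificate in $\cC_H$, and Lemma~\ref{L4} gives \eqref{eq:weights}.
\end{proof}

The stochastic analysis uses two known facts about independent random vectors in $\R^d$.
\begin{itemize}
\item If $Y_1,\dots,Y_N$ have mean zero and $\|Y_l\|\le c$, then $\mathbb P(\|N^{-1}\sum_lY_l\|\ge t)\le2\exp(-Nt^2/(2c^2))$ \cite{Pinelis}.
\item If $\mathbb E\|Y-\mathbb EY\|^2\le\sigma^2$, then the geometric median of means, computed from $\mathcal O((1+\sigma^2/t^2)\log(2/q))$ copies of $Y$, is within $t$ of $\mathbb EY$ with probability at least $1-q$ \cite{Minsker}.
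\end{itemize}

\begin{theorem}\label{T2}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and $M>(d+1)b$. Given $\epsilon>0$ and $p\in(0,1)$, let $\eta=\epsilon/(4(d+1))$, let $J\ge0$ be the least integer with $Lh_J\le\eta$, and set
\[
B_j=\Big\lceil\frac{32(J+1)^2L^2h_j^2}{\eta^2}\log\frac{4M|X_J|}{p}\Big\rceil.
\]
Let $B$ be the sample size in the second fact above for $t=\eta/2$ and $q=p/(2M)$. Then, with probability at least $1-p$, the output of Algorithm~\ref{alg} has an $\epsilon$-certificate for the honest set that satisfies \eqref{eq:weights}. Each honest client sends $\mathcal O((1+LR/\epsilon)^d)$ vectors and evaluates
\[
\widetilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon^2}+\Big(1+\frac{LR}{\epsilon}\Big)^{\max\{d,2\}}\Big)
\]
stochastic gradients. The constants depend only on $d$, and $\widetilde{\mathcal O}$ hides logarithms of $M$, $1/p$ and $2+LR/\epsilon$.
\end{theorem}

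\begin{proof}
\emph{Step 1: the honest tables.} Fix an honest client and a point $x\in X_j\setminus X_{j-1}$. After centering, each gradient difference used at $x$ has norm at most $2Lh_j$. By the first fact and the choice of $B_j$, their average has norm greater than $\eta/(2(J+1))$ with probability at most $p/(2M|X_J|)$. Every grid point reaches the origin after at most $J+1$ applications of $\pi$. A union bound, which includes the estimates at the origin, shows that with probability at least $1-p$,
\begin{equation}\label{eq:good}
\|z_i(x)-\nabla f_i(x)\|\le\eta\qquad\text{for all honest }i\text{ and all }x\in X_J.
\end{equation}
We work on this event. Since $\nabla f_i$ is $L$-Lipschitz and Assumption~\ref{A1} holds, all honest tables pass both tests. After the replacements, all $M$ tables satisfy \eqref{eq:test1} and \eqref{eq:test2}.

\emph{Step 2: interpolation.} Let $\hat z_i(x)=\sum_yw_y(x)z_i(y)$ be the continuous multilinear interpolant of table $i$. Here $y$ runs over the vertices of a grid cell containing $x$, the coefficients $w_y(x)$ form a probability vector, and $\sum_yw_y(x)y=x$. Each cell has diameter $h_J$. By \eqref{eq:test1}, every vertex $y$ of the cell satisfies
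\begin{equation}\label{eq:interp}
\|\hat z_i(x)-z_i(y)\|\le Lh_J+2\eta\le3\eta.
\end{equation}
If $x\in\partial X$, then all vertices with $w_y(x)>0$ lie on $\partial X$. Using \eqref{eq:test2} and \eqref{eq:interp}, we get
\begin{align*}
\ip{\hat z_i(x)}{x}
&=\sum_yw_y(x)\ip{z_i(y)}{y}+\sum_yw_y(x)\ip{z_i(y)-\hat z_i(x)}{x-y}\\
&\ge-\eta\sqrt d\,R-3\eta h_J\ \ge\ -4\eta\sqrt d\,R.
\end{align*}
Since $\|x\|\ge R$ on $\partial X$, the fields $v_i(x):=\hat z_i(x)+(4\eta\sqrt d/R)\,x$ satisfy the hypothesis of Lemma~\ref{L3}.

\emph{Step 3: the output.} Let $x^*$ be given by that lemma, and let $y$ be a vertex of a cell containing $x^*$. Then $\|v_i(x^*)-z_i(y)\|\le(4d+3)\eta$ for all $i$. Lemma~\ref{L1}(ii) yields $\Gamma(\hat x)\le\Gamma(y)\le(4d+3)\eta$. Together with \eqref{eq:good}, this gives, for the honest set $H$,
\[
\min_{\lambda\in\cC_H}\Big\|\sum_{i\in H}\lambda_i\nabla f_i(\hat x)\Big\|\le(4d+4)\eta=\epsilon.
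\]
Lemma~\ref{L4} now provides a certificate satisfying \eqref{eq:weights}.

\emph{Step 4: the cost.} We have $|X_j|\le3^d2^{jd}$, $L^2h_j^2/\eta^2\le4^{J-j}$ and $2^J\le\max\{1,2\sqrt d\,LR/\eta\}$. A client sends $|X_J|$ vectors and evaluates at most $B+2\sum_{j=0}^J|X_j|B_j$ gradients. The stated bounds follow from
\[
\sum_{j=0}^J2^{jd}4^{J-j}\le(J+1)\,2^{J\max\{d,2\}}.\qedhere
\]
\end{proof}

\begin{remark}
Independent minibatches at all grid points would cost order $\epsilon^{-d-2}$. For $d\ge2$, the recursion removes the factor $\epsilon^{-2}$, up to logarithms. Because the weights are computed afterwards, the single event \eqref{eq:good} suffices, and no union bound over coalitions is needed.
\end{remark}

\begin{corollary}\label{cor:p2p}
For $d\ge2$, the guarantees on the output in Theorems~\ref{T1} and~\ref{T2} also hold in a synchronous complete network without a server, and all honest clients return the same point.
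\end{corollary}

\begin{proof}
We have $M>(d+1)b\ge3b$. Under this condition, the protocol of \cite{PSL} gives all honest clients, in $b+1$ rounds, the same list of $M$ reports, in which the honest entries are correct. Each client then performs the server's deterministic computation.
\end{proof}

\section{Lower bounds}

A faulty client may follow the protocol with a loss of its choice. Suppose that all clients follow a deterministic protocol with losses $f_1,\dots,f_M$. This execution is consistent with every honest set $H\in\cH$. Its output must therefore meet the protocol's guarantee for all $H\in\cH$ simultaneously.

\subsection{Optimality of the weights}

\begin{theorem}\label{T3}
In each case below, there are losses $f_i(x)=\frac12\|x-a_i\|^2$ with $\|a_i\|\le1$ that have the stated property.
\begin{enumerate}
\item If $M\le(d+1)b$ and $\epsilon<1/(2d)$, then no point is $\epsilon$-Pareto stationary for all coalitions.
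\item Let $M>(d+1)b$ and $M-b\le n\le M$. There is a coalition $H$ of size $n$ with the following property. If $x$ is $\epsilon$-Pareto stationary for all coalitions, then every $\epsilon$-certificate of $x$ for $H$ has at most $|H|-db$ entries larger than $2\epsilon$.
\item Let $M=(d+1)b+1$. There is a coalition $H$ with $k_H=1$ and the following property. If $x$ is $0$-Pareto stationary for all coalitions, then every $0$-certificate of $x$ for $H$ has all entries at most $1/(d+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), split $[M]$ into possibly empty groups $A_0,\dots,A_d$ with $|A_j|\le b$ for $j\ge1$. Set $a_i=0$ on $A_0$, and let $a_i$ be the $j$th unit vector on $A_j$. For $j\ge1$, every gradient of the coalition $[M]\setminus A_j$ has $j$th coordinate $x_j$. So a point that is $\epsilon$-Pareto stationary for all coalitions satisfies $|x_j|\le\epsilon$ for all $j$.

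(i) Choose the groups so that also $|A_0|\le b$. For every client outside $A_0$, the coordinates of the gradient sum to $\sum_jx_j-1$. Stationarity for $[M]\setminus A_0$ gives $1\le(d+\sqrt d)\epsilon\le2d\epsilon$, a contradiction.

(ii) Take $|A_j|=b$ for $j\ge1$, so that $|A_0|>b$. Let $H$ omit $M-n$ clients of $A_0$. The $j$th coordinate of $\sum_{i\in H}\lambda_i\nabla f_i(x)$ is $x_j-\sum_{i\in A_j}\lambda_i$. Hence $\sum_{i\in A_j}\lambda_i\le2\epsilon$ for $j=1,\dots,d$. These groups contain $db$ clients of $H$.

(iii) Let $s_0,\dots,s_d$ be the unit vertices of a regular simplex centered at the origin. Give each vertex to $b$ clients, and give the origin to the remaining client. Omitting the holders of $s_j$ shows that $\ip{s_j}{x}\le0$. Since the $s_j$ sum to zero and span $\R^d$, we get $x=0$. Let $H$ omit the client at the origin and $b-1$ holders of $s_0$. Any $0$-certificate for $H$ places total weight $1/(d+1)$ on each vertex.
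\end{proof}

Thus the condition $M>(d+1)b$ and the number $|H|-db$ in Theorem~\ref{T1} are optimal. The factor $d+1$ in \eqref{eq:weights} cannot be improved uniformly in $M$.

\begin{corollary}
Let $M>(d+1)b$ and $M-b\le n\le M$. Let $D$ be a convex, permutation-invariant function of probability vectors in $\R^n$, and let $u$ be uniform on $n-db$ coordinates. Consider deterministic protocols whose output is always $0$-Pareto stationary for the honest set, under Assumption~\ref{A1}. The smallest bound on $D(\lambda)$ that such a protocol can guarantee for some $0$-certificate $\lambda$, whenever $|H|=n$, is $D(u)$. In particular, the optimal total variation distance to the uniform weights on $H$ is $db/n$.
\end{corollary}

\begin{proof}
Each $\lambda\in\cC_H$ is a convex combination of permutations of $u$, so Theorem~\ref{T1} gives $D(\lambda)\le D(u)$. In Theorem~\ref{T3}(ii) with $\epsilon=0$, every certificate is supported on $n-db$ fixed coordinates. Averaging over the permutations of these coordinates gives $D(u)\le D(\lambda)$.
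\end{proof}

\subsection{Necessity of exponentially many gradients}

We now show that a descent method with a rate independent of $d$ cannot replace the grid search. We use the following result, which sharpens \cite{HPV}.

\begin{lemma}[See \cite{CD}]\label{L5}
For each $m\ge2$, there are $\Lambda,c_0>0$ such that the following holds for $0<\delta\le c_0$. A deterministic algorithm that finds $x$ with $\|x-T(x)\|\le\delta$ for every $\Lambda$-Lipschitz map $T:[0,1]^m\to[0,1]^m$ needs at least $c_0\delta^{-(m-1)}$ evaluations of $T$ in the worst case.
\end{lemma}

The reduction makes two groups of clients act as the players of an imitation game. Such games are a known way to encode fixed points \cite{MT}.

\begin{theorem}\label{T4}
Let $d=2m\ge4$ and $M\ge(d+2)b$. There is $c>0$, depending only on $d$, such that the following holds for $0<\beta\le1$ and $0<\epsilon\le c\beta$. Consider a deterministic protocol, with any number of rounds, that accesses the losses through exact values and gradients. Suppose that it always returns a $(\beta,M-(d+1)b)$-solution with accuracy $\epsilon$ when the honest losses are convex, $3$-smooth and satisfy Assumption~\ref{A1} with $R=4(m+1)$. Then, in the worst case, the clients make at least $c(\beta/\epsilon)^{d/2-1}$ queries in total.
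\end{theorem}

\begin{proof}
After translating and shrinking the cube in Lemma~\ref{L5} and composing with the projection onto it, we may assume that $T$ is $\Lambda$-Lipschitz on $\R^m$ and that $\|T(x)\|\le1/2$. An approximate fixed point of this extension projects to one of the original map. Let $s_0,\dots,s_m\in\R^m$ be the unit vertices of a regular simplex centered at the origin. Then
\begin{equation}\label{eq:simplex}
\ip{s_j}{s_l}=-\frac1m\quad(j\ne l),\qquad\max_j\ip{s_j}{v}\ge\frac{\|v\|}{m}\quad(v\in\R^m).
\end{equation}

\emph{Step 1: smoothing.} Let $0<\delta\le1/(16\sqrt m)$. Fix a smooth function $\omega\ge0$, supported in $[-1,1]^m$, whose integer translates sum to one. Put $v(x):=x-T(x)$, let $\operatorname{clip}$ be the projection onto the ball of radius $\delta$ about the origin, and define
\[
W(x):=\sum_{q\in\mathbb Z^m}\omega(x/\delta-q)\operatorname{clip}\big(v(\delta q)\big).
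\]
At most $3^m$ nodes $\delta q$ contribute at $x$, and all lie within $\sqrt m\,\delta$ of $x$. With $a:=(1+\Lambda)\sqrt m$, we claim that
\begin{align}
\ip{s_j}{x}\le-3/4&\ \Longrightarrow\ \ip{s_j}{W(x)}\le0,\label{eq:W1}\\
\|v(x)\|\ge3a\delta&\ \Longrightarrow\ \|W(x)\|\ge\delta/2.\label{eq:W2}
\end{align}
In \eqref{eq:W1}, each contributing node has $\ip{s_j}{v(\delta q)}\le-\frac34+\frac14+\frac12=0$. In \eqref{eq:W2}, each has $\|v(\delta q)-v(x)\|\le a\delta\le\|v(x)\|/3$. So $v(\delta q)$ has norm at least $\delta$, and the cosine of its angle with $v(x)$ is at least $(2/3)/(4/3)=1/2$. This proves both claims.

Fix a smooth compactly supported map $\chi:\R^m\to\R^m$ that is the identity on the unit ball, and set
\[
\psi(x,w):=\delta\,\ip{W(x)}{\chi(w/\delta)}.
\]
The derivatives of $W$ of order $l=0,1,2$ are $\mathcal O(\delta^{1-l})$. Hence there is $C\ge1$, depending only on $m$, such that
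\[
\|\nabla^2\psi\|\le C,\qquad\|\nabla_x\psi\|\le C\|w\|,\qquad\|\nabla_w\psi\|\le C\delta.
\]
Moreover, $\nabla_w\psi=W(x)$ whenever $\|w\|\le\delta$. We now fix
\[
\theta:=\frac1{24mC},\qquad\tau:=\frac\epsilon\beta,\qquad\delta:=\frac{4m(m+1)\tau}{\theta}.
\]
If $c$ is small, then $\delta\le1/(16\sqrt m)$. We also have $2m\tau\le\delta$ and $\tau+3\delta\le1/4$.

\emph{Step 2: the losses.} For $(x,y)\in\R^m\times\R^m$ and $l=0,\dots,m$, let
\begin{align*}
\phi_l(x,y)&:=\tfrac12\|x-y\|^2+\tfrac12\|y-ms_l\|^2,\\
\tilde\phi_l(x,y)&:=\tfrac12\|x-y\|^2+\tfrac12\|x-ms_l\|^2+\theta\,\psi(x,y-x).
\end{align*}
The quadratic parts have Hessian eigenvalues $(3\pm\sqrt5)/2$, and the Hessian of the last term has norm at most $3C\theta\le1/8$. All Hessians therefore have spectrum in $[1/4,3]$. The gradients at the origin have norm at most $m+1$, so Assumption~\ref{A1} holds with $R=4(m+1)$.

Give each of these $d+2$ losses to $b$ clients, and give the zero loss to the remaining $M-(d+2)b$ clients. Each query can be answered with at most $3^m$ evaluations of $T$. Let $(x,y)$ be the output when all clients follow the protocol. With the partial derivatives of $\psi$ evaluated at $(x,y-x)$, put
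\[
r:=x-y,\qquad\tilde r:=-r+\theta\nabla_w\psi,\qquad P:=x-2r,\qquad Q:=x-\tilde r+\theta\nabla_x\psi.
\]
Then $\nabla\phi_l=(r,\,P-ms_l)$ and $\nabla\tilde\phi_l=(Q-ms_l,\,\tilde r)$.

Fewer than $M-(d+1)b$ clients have the zero loss. So, for every coalition, the certificate places weight at least $\beta$ on the other clients. After normalization, a convex combination of their gradients has norm at most $\tau$.

Apply this to the coalition that omits the holders of $\tilde\phi_j$, and take the inner product of the first block with $s_j$. By \eqref{eq:simplex}, a convex combination of $\ip{s_j}{r}$ and $1+\ip{s_j}{Q}$ lies in $[-\tau,\tau]$. Do the same with $\phi_j$ and the second block. For every $j$, we obtain
\begin{align}
\min\{\ip{s_j}{r},\,1+\ip{s_j}{Q}\}&\le\tau,\label{eq:c1}\\
\min\{\ip{s_j}{\tilde r},\,1+\ip{s_j}{P}\}&\le\tau,\label{eq:c2}\\
\max\{\ip{s_j}{\tilde r},\,1+\ip{s_j}{P}\}&\ge-\tau.\label{eq:c3}
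\end{align}

\emph{Step 3: $\|r\|\le2m\tau$.} Suppose not, and choose $j$ with $\rho:=\ip{s_j}{r}\ge\|r\|/m>2\tau$. By \eqref{eq:c1}, $1+\ip{s_j}{Q}\le\tau$. If $\ip{s_j}{\tilde r}<-\tau$, then \eqref{eq:c3} gives $1+\ip{s_j}{P}\ge-\tau$, and so
\[
2\tau\ge\ip{s_j}{Q-P}=\ip{s_j}{2r-\tilde r+\theta\nabla_x\psi}\ge2\rho-C\theta m\rho\ge\rho,
\]
a contradiction. Hence $\ip{s_j}{\tilde r}\ge-\tau$, and
\[
\theta\ip{s_j}{\nabla_w\psi}=\ip{s_j}{r+\tilde r}\ge\rho/2>0.
\]
It follows that $\|r\|\le m\rho\le2mC\theta\delta\le\delta$. Therefore $\nabla_w\psi=W(x)$ and $\ip{s_j}{W(x)}>0$. On the other hand, $\|Q-x\|\le3\delta$, so $\ip{s_j}{x}\le-1+\tau+3\delta\le-3/4$. This contradicts \eqref{eq:W1}.

\emph{Step 4: $x$ is an approximate fixed point.} By Step 3, $\|r\|\le\delta$, so $\tilde r=-r+\theta W(x)$. Suppose that $\|W(x)\|\ge\delta/2$, and choose $j$ with $\ip{s_j}{W(x)}\ge\delta/(2m)$. Then
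\[
\ip{s_j}{\tilde r}\ge\frac{\theta\delta}{2m}-2m\tau=2\tau.
\]
By \eqref{eq:c2}, $1+\ip{s_j}{P}\le\tau$. Thus $\ip{s_j}{x}\le-1+\tau+2\delta\le-3/4$, which again contradicts \eqref{eq:W1}.

So $\|W(x)\|<\delta/2$, and \eqref{eq:W2} gives $\|x-T(x)\|<3a\delta$. The number $3a\delta$ is $\epsilon/\beta$ times a constant that depends only on $m$. Lemma~\ref{L5} now gives the stated bound, after decreasing $c$ if necessary.
\end{proof}

\begin{remark}
If $M=(d+2)b$, no zero losses are used. In that case, the proof gives the bound $\Omega(\epsilon^{-(d/2-1)})$ for $\epsilon$-Pareto stationarity alone, with losses that are $\frac14$-strongly convex and $3$-smooth. Without faults, gradient descent solves such instances in $\mathcal O(\log(1/\epsilon))$ rounds.
\end{remark}

\section{Conclusion}

We solved the Byzantine multi-agent optimization problem of Su and Vaidya for vector variables. Without any similarity between the losses, it is solvable exactly when $M>(d+1)b$, and the number of honest clients that must be left out in the worst case is exactly $db$. The solution computes one minimum-norm direction per coalition from a single set of variance-reduced estimates. Three finer questions remain open. Our exponents for the gradient complexity, $d/2-1$ and $d$, do not match, and the lower bound covers only deterministic protocols. When $|H|-db>1$, the best $\beta$ is determined only up to the factor $d+1$. Finally, we do not know whether a polynomial number of gradients suffices if more than $db$ honest clients may be left out.

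\end{document}
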